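# Horizon-Free Offline Reinforcement Learning in Non-Stationary MDPs without Rare Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (offline RL) in tabular Markov decision processes (MDPs) with horizon $H$, a different transition kernel at every step, and total reward at most $1$. Under uniform data coverage $d_m$, the worst-case number of episodes is about $H/(d_m\epsilon^2)$, and the factor $H$ is usually attributed to the $H$ unknown kernels. We show that this factor saturates. If every nonzero transition probability is at least $p$, the minimax suboptimality with $n$ episodes is

$$\sqrt{\frac{H_{\rm eff}}{n\,d_m}},\qquad H_{\rm eff}=\min\Big\{H,\ \frac1{p\,d_m^2}\Big\},$$

up to a factor $O(\sqrt{\log n})$, once $n/\log n\gtrsim(pd_m)^{-2}$. The number of episodes therefore need not grow with $H$ at all, even logarithmically. Coverage conditions that give the same horizon dependence in the worst case now separate. Learning needs $\Theta(\log H)$ episodes under single-policy coverage and $\Omega(H/\log H)$ under bounded concentrability. With a generative model and $S$ states, it needs $(\log H)^{2S+O(1)}$ samples per state, action and step. Under uniform coverage, evaluating a given policy needs $\Omega(\log H)$ episodes, so at long horizons it is harder than learning.

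## 1 Introduction

In offline RL, a learner receives $n$ episodes logged by a behavior policy $\mu$ in an unknown MDP and must output a good policy without further interaction. Normalize the total reward to be at most $1$, and let $d_m$ be the smallest visitation probability of a state-action pair under $\mu$. For stationary MDPs and small $\epsilon$, about $1/(d_m\epsilon^2)$ episodes suffice (Ren et al., 2021). For non-stationary MDPs the optimal number is about $H/(d_m\epsilon^2)$ (Yin, Bai and Wang, 2021).

Yin and Wang (2021) derive the second rate from their *intrinsic bound*

$$\mathcal I=\sum_{h=1}^H\sum_{s,a}d^{\pi^\star}_h(s,a)\sqrt{\frac{\mathrm{Var}_{s,a}(r_h+V^\star_{h+1})}{n\,d^\mu_h(s,a)}}\tag{1}$$

by applying Cauchy–Schwarz across the $H$ steps. They interpret the resulting factor as the cost of having $H$ kernels to learn. This step can be tight only if the variance of the return is spread over a constant fraction of the steps. The standard hard instances arrange that with transitions of probability about $1/H$.

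Many environments are instead driven by something like coins and dice: the odds change over time, but none of them is tiny. How large can the intrinsic bound be in such an environment? Does the learner still pay for every kernel?

It does not. In one step, the variance can be kept small by a rare jump or by a small jump. Without rare transitions, many small jumps are needed, and the value function must pass through many intermediate levels. This is incompatible with a behavior policy that visits every state with substantial probability.

### 1.1 Our contribution

We prove that $\mathcal I$ is bounded independently of $H$ when there are no rare transitions (Proposition 3.2). This alone does not give horizon-free learning, since existing guarantees also contain a union bound over the steps and a remainder polynomial in $H$. We remove both.

- **The effective horizon.** Under uniform coverage, a polynomial-time algorithm has expected suboptimality $O(\sqrt{H_{\rm eff}\log n/(nd_m)})$ (Theorem 4.1). A lower bound matches this jointly in $H,p,d_m,n$, up to the logarithm (Theorem 4.2). We assume no mixing, no value gap, no relation between the kernels, and no knowledge of their supports.
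- **Separations.** Uniform coverage, single-policy coverage, a generative model and bounded concentrability give four different dependences on $H$ (Table 1).
- **Learning against evaluation.** Yin and Wang (2021, Section 5.2) conclude from the leading terms that learning is harder than offline policy evaluation (OPE). For fixed $p,d_m$ and large $H$, the order is reversed (Proposition 5.3).

### 1.2 Related work

Minimax rates for non-stationary offline RL are due to Yin, Bai and Wang (2021) and, under single-policy concentrability and for all accuracies, to Li et al. (2024). Chen et al. (2026) give a recent account. In our normalization these rates are linear in $H$. Horizon-free guarantees are known for stationary MDPs, both offline (Ren et al., 2021) and online (Li, Wang and Yang, 2021; Zhou et al., 2026). They pool samples across steps, which is impossible here. A lower bound on transition probabilities is a standard assumption in statistical model checking (Ashok et al., 2019), but those methods would treat our problem as having $HS$ states. We know of no earlier bound sublinear in $H$ for our class.

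The closest ideas come from the theory of branching programs. Lemma 3.1 extends the weight lemma of Braverman et al. (2014), who also treat programs with no rarely visited vertex. Their pairwise-distance potential becomes, in our version, the distance between two trajectories with different policies and kernels. Theorem 5.1 builds on the coin problem (Brody and Verbin, 2010; Steinberger, 2013; Steinke et al., 2014). Related finiteness phenomena for products of stochastic matrices appear in Sonin (2008), Chazelle (2011) and Touri and Nedić (2014). None of these works concerns learning a policy.

## 2 Preliminaries

**Episodic non-stationary MDPs.** There are $S$ states, $A$ actions, an initial distribution $d_1$ and a horizon $H\ge2$. At step $h$, the pair $z=(s,a)$ produces a next state with law $P_{h,z}$. It also produces an independent nonnegative reward with mean $r_h(z)$ and essential supremum $\bar r_h(z)$.

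A trajectory is *feasible* if it has positive probability under some policy. At each step we consider only states that lie on feasible trajectories. The total reward is at most $1$ almost surely, so

$$\sum_h\bar r_h(z_h)\le1\quad\text{on every feasible trajectory.}$$

This includes the case of per-step rewards in $[0,1/H]$.

**Values, drifts and deviations.** We write $d^\pi_h$ for the occupancy of a policy $\pi$, $V_h^\pi$ for its value function, and $v^\pi=\langle d_1,V_1^\pi\rangle$. The optimal quantities are $V_h^\star$ and $v^\star$. For functions $U_1,\dots,U_{H+1}$ on states with $U_{H+1}=0$, the *drift* is $b_h(z)=U_h(s)-P_{h,z}U_{h+1}$. Telescoping gives

$$\sum_h\langle d_h^\pi,b_h\rangle=\langle d_1,U_1\rangle\quad\text{for every }\pi.\tag{2}$$

The mean absolute deviation of $f$ under a distribution $\nu$ is $\mathsf D_\nu(f)=\mathbb E_\nu|f-\nu f|$.

**Offline setting.** The learner sees $n$ independent episodes of an unknown policy $\mu$. We write $n_{h,z}$ for the number of visits to $z$ at step $h$, and $\iota=\log(5HS^2A/\delta)$. The letters $c,c_0,C$ denote positive absolute constants.

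### 2.1 Assumptions

**Assumption 2.1 (Uniform coverage).** $d^\mu_h(z)\ge d_m$ for all $h$ and $z$.

**Assumption 2.2 (Single-policy coverage).** For some optimal policy $\pi^\star$, $d_h^\mu(z)\ge d_\star$ whenever $d_h^{\pi^\star}(z)>0$.

This is the condition under which (1) was derived. One may take $d_\star$ to be the parameter $\bar d_m$ of Yin and Wang (2021), the least positive occupancy of $\mu$.

**Assumption 2.3 (Uniform concentrability).** $d_h^\pi(z)\le C_\mu d_h^\mu(z)$ for all $\pi,h,z$.

**Assumption 2.4 (No rare transitions).** Every nonzero entry of every $P_{h,z}$ is at least $p$.

Every finite MDP satisfies Assumption 2.4 for some $p>0$. The question is how the sample complexity depends on it. Our offline algorithms take $p$ and the coverage parameter as inputs.

## 3 A warm-up: the intrinsic bound and pessimism without an additive term

The basic tool compares two independent trajectories and charges a deviation each time they meet. It needs none of the assumptions above.

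**Lemma 3.1 (Collision inequality).** Let $d_h$ be the occupancies of a policy under kernels $P$, and $d'_h$ those of a possibly different policy under kernels $P'$. Let $b$ and $b'$ be the drifts of $U$ under $P$ and $P'$. Then

$$\sum_{h,z}d_h(z)\,d'_h(z)\,\mathsf D_{P_{h,z}}(U_{h+1})\le\sum_h\big(\langle d_h,|b_h|\rangle+\langle d'_h,|b'_h|\rangle\big).$$

The drift of $V^\star$ is nonnegative at every action. By (2), its total absolute drift equals $v^\star$ under every policy, however poor. This gives the following bounds.

**Proposition 3.2.** For every MDP and every $\mu$,

$$\sum_{h,z}d_h^{\pi^\star}(z)\,d^\mu_h(z)\,\mathsf D_{P_{h,z}}(V^\star_{h+1})\le2v^\star.$$

Under Assumptions 2.2 and 2.4, $\mathcal I\le2/\sqrt{npd_\star^3}$.

The Bernstein penalty of Yin and Wang contains an additive term proportional to $1/n_{h,z}$, which accumulates over the horizon. We replace it by a penalty that vanishes wherever the next value is constant. Let $\widehat P,\widehat r$ be the empirical estimates and $\eta=\sqrt{6\iota/(npd_\star)}$. Starting from $\widehat V_{H+1}=0$, set

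$$\widehat Q_h(z)=\begin{cases}\widehat r_h(z)+\widehat P_{h,z}\widehat V_{h+1}-2\eta\,\mathsf D_{\widehat P_{h,z}}(\widehat V_{h+1}),&n_{h,z}\ge nd_\star/2,\\0,&\text{otherwise.}\end{cases}\tag{3}$$

Let $\widehat V_h(s)=\max_a\widehat Q_h(s,a)$, and let $\widehat\pi$ be greedy.

**Theorem 3.3.** Under Assumptions 2.2 and 2.4, with probability at least $1-\delta$,

$$v^\star-v^{\widehat\pi}\le64\sqrt{\frac{\iota}{npd_\star^3}}.$$

There is no remainder term, and $H$ enters only through $\iota$. Under single-policy coverage this logarithm is necessary (Proposition 5.2). The proofs for this section are in Appendix A.

## 4 The effective horizon of non-stationary offline RL

Under uniform coverage the logarithm can also be removed. The difficulty is that, for fixed $n$ and growing $H$, there can be arbitrarily many steps at which transitions, actions or whole states are missing from the data. The algorithm must keep these steps from corrupting the others.

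View the data as a layered multigraph with vertices $(h,s)$ and edges $(h,s,a,s')$. For an integer $k$, the edge counts multiplied by $k/n$ form a flow of value $k$. By the integrality theorem for flows, we can round each edge up or down to obtain an integer flow of value $k$, in polynomial time. We call its support the *skeleton*. The skeleton contains only observed edges, contains every edge seen at least $n/k$ times, and has no dead ends.

**Algorithm 1 (Skeleton Value Iteration).**

1. Set $m=\lceil nd_m/2\rceil$ and $k=\lceil2/(pd_m)\rceil$. Compute the skeleton.
2. For each pair $(h,z)$ in the skeleton, let $\widehat r_h(z)$ be the mean of its first $\min\{m,n_{h,z}\}$ rewards.
3. If $n_{h,z}\ge m$ and the set of its first $m$ next states equals its set of skeleton successors, let $\widehat P_{h,z}$ be the empirical law of those $m$ states. Otherwise let $\widehat P_{h,z}$ be uniform on the skeleton successors.
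4. Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, compute $\widehat Q_h=\widehat r_h+\widehat P_h\widehat V_{h+1}$ and
$$\widehat V_h(s)=\Big(1-\frac1n\Big)\max_a\widehat Q_h(s,a)+\frac1n\operatorname*{avg}_a\widehat Q_h(s,a),\tag{4}$$
where $a$ ranges over the skeleton actions at $(h,s)$.
5. Output the policy $\widehat\pi$ that is greedy on the skeleton and arbitrary elsewhere.

**Theorem 4.1 (Upper bound).** Under Assumptions 2.1 and 2.4, if $n\ge2$ and $n/\log n\ge c_0/(pd_m)^2$, then Algorithm 1 satisfies

$$\mathbb E\big[v^\star-v^{\widehat\pi}\big]\le C\sqrt{\frac{H_{\rm eff}\log n}{n\,d_m}},\qquad H_{\rm eff}=\min\Big\{H,\frac1{pd_m^2}\Big\}.$$

The value $1/(pd_m^2)$ is the order of the mixing time of a random walk on a cycle of $1/d_m$ states that moves with probability about $p$. Such a walk gives the hardest instances.

**Theorem 4.2 (Lower bound).** Let $p\le1/8$, $d_m\le1/16$, $H\ge2$ and $n\ge1$. For every algorithm there is an instance with two actions and at most $1/(4d_m)$ states, satisfying Assumptions 2.1 and 2.4, on which

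$$\mathbb E\big[v^\star-v^{\widehat\pi}\big]\ge c\min\Big\{1,\sqrt{\frac{H_{\rm eff}}{n\,d_m}}\Big\}.$$

This holds even if $\mu$, the rewards and the supports of the kernels are known.

The proofs are in Appendices B and C. In terms of sample complexity,

$$\widetilde O\Big(\frac{H_{\rm eff}}{d_m\epsilon^2}+\frac1{p^2d_m^2}\Big)$$

episodes suffice, where $\widetilde O$ hides only a logarithm of $1/(pd_m\epsilon)$. The first term is necessary. In the long-horizon case $H\ge1/(pd_m^2)$, it dominates whenever $\epsilon^2\le p/d_m$, and hence at every accuracy if $p\ge d_m$.

## 5 Towards weaker data conditions

### 5.1 Generative models and concentrability

A generative model supplies $N$ independent outcomes at every $(h,z)$. It does not guarantee that any policy covers the state space, so Lemma 3.1 no longer gives a uniform bound. The number of states takes over the role of $d_m$.

**Theorem 5.1.** For each $S\ge3$ there are constants $c_S,C_S>0$ with the following properties.

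1. Under Assumption 2.4, with probability at least $1-\delta$, the optimal policy of the empirical MDP has suboptimality at most $C_S(\log H)^{S-1}\sqrt{\iota/(pN)}$.
2. If $H$ is large and $N\le c_S(\log H)^{2S-4}$, every algorithm has expected suboptimality at least $c_S$ on some instance with $S$ states, two actions and $p=1/4$.

Concentrability allows states that every policy visits rarely. Such states can imitate rare transitions, and almost the whole factor $H$ returns.

**Proposition 5.2.** In each of the following settings, with $A=2$, every algorithm has expected suboptimality at least $c$ on some instance.

1. Single-policy coverage with $S=3$, $p=d_\star=1/2$, and $2^{n+1}\le H-1$.
2. Uniform concentrability with $S=4$, $p=1/4$, $C_\mu=3$, and $n\le cH/\log H$.

### 5.2 The statistical limits of learning and evaluation

**Proposition 5.3.** Let $S=A=2$, $p=1/2$, $d_m=1/8$ and $2^{n+1}\le H-1$. There is a fixed policy $\pi$ such that every estimator of $v^\pi$ has expected absolute error at least $2/5$ on some instance satisfying Assumptions 2.1 and 2.4.

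On the same class, Theorem 4.1 learns to any fixed accuracy from a constant number of episodes. Under uniform coverage, only a bounded amount of optimal value is at stake over the whole horizon. The value of an arbitrary policy, in contrast, can depend critically on every step. The proofs for this section are in Appendix D.

| Task and data | Sample size as $H\to\infty$ | Results |
|---|---|---|
| Learning, uniform coverage | $\Theta(1)$ | 4.1 |
| Learning, single-policy coverage | $\Theta(\log H)$ | 3.3, 5.2 |
| Learning, generative model (per $h,s,a$) | between $(\log H)^{2S-4}$ and $(\log H)^{2S-1}$ | 5.1 |
| Learning, uniform concentrability | $\Omega(H/\log H)$ | 5.2 |
| OPE, uniform coverage | $\Omega(\log H)$ | 5.3 |

*Table 1. Here $A=2$, $S\ge4$, $p\le1/4$, $d_m,d_\star\le1/8$, $C_\mu\ge3$ and a sufficiently small accuracy are fixed.*

## 6 Sketch of the Analysis

Without rare transitions, the empirical kernels have small *relative* error $\eta$. The Bellman error of a function $U$ is then at most $\eta$ times its mean absolute deviation. Lemma 3.1 bounds the total deviation by the total drift divided by $d_m$, and the total drift is bounded by a constant plus the total Bellman error. This loop closes when $\eta\ll d_m$, and it gives an error of order $\eta/d_m$.

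To remove the union bound, we first analyze an ideal algorithm with exactly $m$ samples at every pair. A badly estimated step costs at most the local oscillation of the next value function. These oscillations have a bounded sum in expectation, and each is independent of the samples at its own step.

Real trajectories do not have this independence, because later counts depend on earlier transitions (see Li et al., 2024). We therefore couple Algorithm 1 to the ideal algorithm. The difference of their value functions propagates through a Markov chain on the skeleton. The averaging term in (4) gives every skeleton edge positive weight in this chain. The integer flow then bounds its occupancies below by $n^{-O(k)}$, uniformly in time. A second use of Lemma 3.1 shows that missing data are amplified by at most $n^{O(k)}$, while data are missing at a given step with probability only $e^{-\Omega(n/k)}$.

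## 7 Discussion and Conclusion

The number of distinct kernels does not by itself determine the difficulty of offline RL. A cost that grows with the horizon requires transitions or state-action pairs whose probabilities shrink with the horizon, and $H_{\rm eff}$ gives the trade-off.

Several questions remain open. We do not know whether the threshold $(pd_m)^{-2}$ or the factor $\sqrt{\log n}$ in Theorem 4.1 is needed, or whether plain empirical value iteration is also fully horizon-free. The lower bound uses up to $1/(4d_m)$ states, so the dependence on $d_m$ may be better for fixed $S$. Finally, the two exponents for the generative model differ by three.

# Appendix

We call the estimates at $(h,z)$ *$\eta$-accurate* if $|\widehat P_{h,z}-P_{h,z}|\le\eta P_{h,z}$ entrywise and $|\widehat r_h(z)-r_h(z)|\le\eta\bar r_h(z)$.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $(z_h)$ and $(z'_h)$ be independent trajectories of the two processes. Put

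$$Y_h=U_h(s_h)-U_h(s'_h),\qquad\beta_h=|b_h(z_h)|+|b'_h(z'_h)|.$$

Given $z_h,z'_h$, the mean of $Y_{h+1}$ is $Y_h-b_h(z_h)+b_h'(z_h')$. Hence $\mathbb E[\,|Y_{h+1}|\mid z_h,z'_h]\ge|Y_h|-\beta_h$.

If $z_h=z'_h=z$, then $Y_h=0$. Applying Jensen's inequality to the second trajectory only,

$$\mathbb E[\,|Y_{h+1}|\mid z_h,z'_h]\ge\mathbb E_{P_{h,z}}\big|U_{h+1}-P'_{h,z}U_{h+1}\big|\ge\mathsf D_{P_{h,z}}(U_{h+1})-\beta_h.$$

Combining the two cases,

$$\mathbb E|Y_{h+1}|-\mathbb E|Y_h|\ge\sum_zd_h(z)d'_h(z)\mathsf D_{P_{h,z}}(U_{h+1})-\mathbb E\beta_h.$$

Sum over $h$ and use $Y_{H+1}=0$. ∎

### A.2 Proof of Proposition 3.2

The first claim is Lemma 3.1 with $U=V^\star$ and $P'=P$, together with (2) and $b\ge0$.

By Lemma E.1, the standard deviation in (1) is at most $\bar r_h/2+\mathsf D_{P_{h,z}}(V^\star_{h+1})/\sqrt{2p}$. Therefore

$$\mathcal I\le\frac1{\sqrt{nd_\star}}\Big(\frac12+\frac{2}{d_\star\sqrt{2p}}\Big)\le\frac2{\sqrt{npd_\star^3}}.\qquad∎$$

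### A.3 Proof of Theorem 3.3

We prove the bound $26\eta/d_\star$, which suffices since $26\sqrt6<64$. It is trivial unless $\eta\le d_\star/12$, so assume this.

Call a pair *retained* if $n_{h,z}\ge nd_\star/2$. Given the state-action pairs of all episodes up to step $h$, the outcomes at $(h,z)$ are i.i.d. By Lemma E.2 and a union bound, with probability at least $1-HSA(2S+3)e^{-\iota}\ge1-\delta$, all retained pairs are $\eta$-accurate and all pairs visited by $\pi^\star$ are retained. We work on this event.

**The penalty is a change of kernel.** At a retained pair, let $\sigma=\operatorname{sign}(\widehat V_{h+1}-\widehat P_{h,z}\widehat V_{h+1})$ and

$$P'_{h,z}(s')=\widehat P_{h,z}(s')\big[1-2\eta\big(\sigma(s')-\widehat P_{h,z}\sigma\big)\big].$$

Elsewhere let $P'=P$. Each $P'_{h,z}$ is a probability vector, and $|P'-P|\le(\eta+4\eta(1+\eta))P\le6\eta P$. At retained pairs, (3) reads $\widehat Q_h=\widehat r_h+P'_h\widehat V_{h+1}$. In particular $\widehat V\ge0$. Put $\widehat v=\langle d_1,\widehat V_1\rangle$.

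**Pessimism.** At retained pairs $|P-\widehat P|\le2\eta\widehat P$, so Lemma E.1 gives

$$\widehat Q_h\le r_h+\eta\bar r_h+P_h\widehat V_{h+1}.$$

This also holds at the other pairs, where the left side is $0$. Unrolling along $\widehat\pi$ gives $\widehat v\le v^{\widehat\pi}+\eta$.

**Comparison with $\pi^\star$.** Let $d'_h$ and $v'$ be the occupancies and value of $\pi^\star$ under $(P',r)$. The support of $d'_h$ lies within that of $d^{\pi^\star}_h$, so it consists of retained pairs. Unrolling along $\pi^\star$ gives $\widehat v\ge v'-\eta$.

On this support, the drift of $V^\star$ under $P'$ is $b'_h=r_h+(P_h-P'_h)V^\star_{h+1}$. Let $X=\sum_{h,z}d'_h(z)\mathsf D_{P_{h,z}}(V^\star_{h+1})$. By (2) and Lemma E.1,

$$v^\star-v'\le6\eta X,\qquad\sum_h\langle d'_h,|b'_h|\rangle\le1+6\eta X.$$

Lemma 3.1, applied to $(P,\mu)$ and $(P',\pi^\star)$, gives $d_\star X\le2+6\eta X$. Hence $X\le4/d_\star$, and

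$$v^\star-v^{\widehat\pi}\le24\eta/d_\star+2\eta\le26\eta/d_\star.\qquad∎$$

## B Proof of Theorem 4.1

Write $d=d_m$. Under $\mu$, each feasible edge has probability at least $pd$. Each step therefore has at most $1/d$ pairs and at most $1/(pd)$ feasible edges.

### B.1 The ideal algorithm

Give each $(h,z)$ an independent infinite list of i.i.d. outcomes. Generate the episodes in order, with the $j$th visit to $(h,z)$ reading the $j$th entry of its list. This produces the correct law for the data.

Let $\widetilde P,\widetilde r$ be the empirical estimates from the first $m$ entries of each list, whether or not the episodes read them. Put $U_{H+1}=0$ and $\widetilde Q_h=\widetilde r_h+\widetilde P_hU_{h+1}$. Obtain $U_h$ from $\widetilde Q_h$ by rule (4), taken over all actions. Then $U$ is the value of a policy in a model whose trajectories are feasible, so $0\le U_h\le1$.

Let $\mathcal N_h(s)$ be the set of true successors of $(h,s)$ under all actions. Define the interval

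$$J_h(s)=\Big[\min_{\mathcal N_h(s)}U_{h+1},\ \max_{\mathcal N_h(s)}U_{h+1}+\max_a\bar r_h(s,a)\Big].$$

Every backup of $U_{h+1}$ at $s$, using the true, ideal or estimated model, lies in $J_h(s)$. Let $w_h$ be the largest length of $J_h(s)$ over $s$, and let $W=\sum_hw_h$. Note that $w_h\le2$.

The variable $w_h$ depends only on the lists at steps after $h$. Consequently,

$$w_h\text{ is independent of the lists and the data at steps }1,\dots,h.\tag{5}$$

Define

$$\xi_h=\widetilde Q_h-r_h-P_hU_{h+1},\qquad\mathcal E=\max_\pi\sum_h\langle d_h^\pi,|\xi_h|\rangle+\frac Wn,$$

$$g_h=\max_s\Big[\max_a\widetilde Q_h(s,a)-\widetilde Q_h(s,\widehat\pi_h(s))\Big].$$

The drift of $U$ is $b_h=r_h+\xi_h+U_h-\widetilde Q_h$. Also, $U_h(s)$ lies between $\max_a\widetilde Q_h(s,a)-w_h/n$ and $\max_a\widetilde Q_h(s,a)$. Hence

$$b_h\ge r_h-|\xi_h|-w_h/n\quad\text{at every pair},$$

$$b_h\le r_h+|\xi_h|+g_h\quad\text{at the actions of }\widehat\pi.$$

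Applying (2) to $\pi^\star$ and to $\widehat\pi$ gives

$$v^\star-v^{\widehat\pi}\le2\mathcal E+\sum_hg_h.\tag{6}$$

The lower bound on $b_h$ also controls its negative part. Together with (2), it gives

$$\sum_h\langle d_h^\pi,|b_h|\rangle\le1+2\mathcal E\quad\text{for every }\pi.\tag{7}$$

### B.2 The error of the ideal algorithm

Let $x=H_{\rm eff}\log n/(nd)$. The theorem is trivial unless $x$ is below a small absolute constant, so assume it is. We claim that

$$\mathbb E\mathcal E\le C\sqrt x,\qquad\mathbb EW\le\frac{16}{pd^2}.\tag{8}$$

**Case $H>1/(pd^2)$.** Put $D_h(z)=\mathsf D_{P_{h,z}}(U_{h+1})$ and $X=\max_\pi\sum_h\langle d_h^\pi,D_h\rangle$. Lemma 3.1 for $\mu$ and $\pi$, together with (7), gives

$$X\le(2+4\mathcal E)/d.$$

If $s'$ is a successor of $z=(s,a)$, Lemma E.1 gives $|U_{h+1}(s')-U_h(s)|\le D_h(z)/(2p)+|b_h(z)|$. The maximum of a nonnegative function on pairs is at most its $d_h^\mu$-mean divided by $d$. Hence

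$$W\le\frac1d\sum_h\Big\langle d_h^\mu,\ \bar r_h+\frac{D_h}p+2|b_h|\Big\rangle\le\frac{8(1+\mathcal E)}{pd^2}.\tag{9}$$

Let $\eta=\sqrt{6\log n/(pm)}$, which is at most $1$. Let $I_h$ indicate that some ideal estimate at step $h$ is not $\eta$-accurate. By Lemma E.2,

$$\mathbb EI_h\le\frac{4}{pdn^2}\le\frac1n.$$

In all cases $|\xi_h|\le\eta(\bar r_h+D_h)+I_hw_h$. Using (5) and then (9),

$$\mathbb E\mathcal E\le\eta(1+\mathbb EX)+\frac2n\mathbb EW\le\kappa(1+\mathbb E\mathcal E),\qquad\kappa=\frac{4\eta}d+\frac{16}{npd^2}.$$

Here $\kappa=O(\sqrt x)$, so $\kappa\le1/2$. Since $\mathcal E$ is bounded, we may rearrange to get $\mathbb E\mathcal E\le2\kappa\le1$. With (9), this proves (8).

**Case $H\le1/(pd^2)$.** The bound on $W$ follows from $W\le2H$. There are at most $H/d\le n$ pairs $(h,z)$. Apply Hoeffding's inequality to the rewards, and Bernstein's inequality to the transitions conditionally on $U_{h+1}$. With probability at least $1-n^{-2}$, at every pair,

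$$|\xi_h|\le C\sqrt{\frac{\log n}m}\Big(\bar r_h+\sqrt{\mathrm{Var}_{P_{h,z}}(U_{h+1})}\Big)+\frac{C\log n}m.$$

Since $U_h$ and $U_h-b_h$ lie in $[0,1]$, telescoping and (7) give, for every $\pi$,

$$\sum_h\mathbb E_\pi\mathrm{Var}_{P_{h,z_h}}(U_{h+1})\le\sum_h\mathbb E_\pi\big[U_h^2-(U_h-b_h)^2\big]\le2+4\mathcal E.$$

Cauchy–Schwarz now gives $\mathcal E\le C(\sqrt{x(1+\mathcal E)}+x)$, so $\mathcal E=O(\sqrt x)$ on this event. Off the event, $\mathcal E\le4H\le4n$, which contributes at most $4/n$ to the expectation. This proves (8).

### B.3 From the ideal algorithm to Algorithm 1

Call step $h$ *complete* if all of the following hold at that step:

- every feasible edge is observed at least $npd/2$ times;
- every pair is observed at least $m$ times;
- the first $m$ entries of every list contain every true successor.

Let $F_h$ indicate that step $h$ is not complete. By Lemma E.2 and the bound $(1-p)^m\le e^{-pm}$,

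$$\mathbb EF_h\le\frac3{pd}e^{-npd/8}.\tag{10}$$

Since $npd/2\ge n/k$, the skeleton contains every feasible edge of a complete step. At such a step, $\widehat P=\widetilde P$ and $\widehat r=\widetilde r$.

**The difference follows a Markov chain.** Let $\widehat{\mathcal T}_h$ be the backup operator of Algorithm 1. On skeleton states put

$$\Delta_h=\widehat V_h-U_h,\qquad c_h=\widehat{\mathcal T}_hU_{h+1}-U_h.$$

At complete steps $c_h=0$. At other steps both of its terms lie in $J_h(s)$. Thus $|c_h|\le F_hw_h$.

A difference of two maxima is a convex combination of the coordinatewise differences. It follows that

$$\Delta_h=K_h\Delta_{h+1}+c_h,$$

where each row $K_h(s,\cdot)$ is a mixture of the vectors $\widehat P_{h,(s,a)}$ over skeleton actions. There are at most $n$ such actions, so by (4) each has weight at least $n^{-2}$. Each of these vectors gives mass at least $1/n$ to each of its skeleton successors. Hence $K_h(s,\cdot)$ is supported exactly on the skeleton successors of $s$, and its nonzero entries are at least $\omega=n^{-3}$.

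The matrices $K_h$ depend on the data. The argument up to (12) is deterministic, so this causes no difficulty.

**The chain has no rarely visited state.** Let $\nu_h$ be the marginals of the chain $K$, started from the integer flow at step $1$ divided by $k$. We claim that any nonempty set $B$ of skeleton states at step $h$, carrying $j$ units of flow, satisfies

$$\nu_h(B)\ge\omega^{k-j}/k.\tag{11}$$

The induction is similar to one used by Touri and Nedić (2014). At $h=1$ we have $\nu_1(B)=j/k$. For $B$ at step $h+1$, let $B^-$ be the set of its skeleton predecessors. It carries $j'\ge j$ units.

- If $j'=j$, every skeleton edge out of $B^-$ enters $B$. Then $\nu_{h+1}(B)=\nu_h(B^-)$.
- If $j'\ge j+1$, then $\nu_{h+1}(B)\ge\omega\,\nu_h(B^-)\ge\omega^{k-j'+1}/k\ge\omega^{k-j}/k$.

This proves (11). Since $k\le n$, every skeleton state has $\nu_h(s)\ge\omega^k$.

**Conclusion.** Apply Lemma 3.1 to two copies of the chain $K$ and the functions $\Delta_h$, whose drift is $c_h$. This gives

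$$\sum_{h,s}\mathsf D_{K_h(s,\cdot)}(\Delta_{h+1})\le2\omega^{-2k}\sum_hF_hw_h.$$

At a complete step, $\widehat Q_h-\widetilde Q_h=\widetilde P_h\Delta_{h+1}$, and $\widehat\pi$ is greedy over all actions at all states. So $g_h$ is at most the largest oscillation of $\Delta_{h+1}$ on a set $\mathcal N_h(s)$. By Lemma E.1 this is at most $\omega^{-1}\max_s\mathsf D_{K_h(s,\cdot)}(\Delta_{h+1})$. At any other step, $g_h\le w_h$. Therefore

$$\sum_hg_h\le3n^{6k+3}\sum_hF_hw_h.\tag{12}$$

Now use (5), (8), (10) and $6k+3\le21/(pd)$:

$$\mathbb E\sum_hg_h\le\frac{144}{p^2d^3}\exp\Big(\frac{21\log n}{pd}-\frac{npd}8\Big).$$

If $n/\log n\ge c_0/(pd)^2$ with $c_0$ large, the right side is at most $1/n$. Combining this with (6) and (8) proves the theorem. ∎

## C Proof of Theorem 4.2

**Construction.** Let $L_0=\lfloor1/(4d_m)\rfloor\ge4$, and put

$$T=\min\Big\{H-1,\Big\lfloor\frac{L_0^2}{2p}\Big\rfloor\Big\},\qquad q=\max\Big\{2p,\frac1{4T}\Big\},\qquad L=\max\big\{4,\lceil\sqrt{Tq}\rceil\big\}.$$

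Then $T\ge cH_{\rm eff}$, $q\le1/4$, $L\le L_0$ and $Tq\le L^2\le64Tq$. Set

$$\eta=\min\Big\{\frac1{6L},\ \frac1{36\sqrt{nd_mq}}\Big\}.$$

The states form the cycle $\mathbb Z_L$, and the initial state is uniform. Draw independent uniform signs $\theta_{h,s}$. At steps $h\le T$, both actions stay in place with probability $1-2q$. Otherwise:

- action $0$ moves to each neighbor with probability $q$;
- action $1$ moves to $s\pm1$ with probability $q(1\pm\eta\theta_{h,s})$.

The only reward is $\frac12+\frac12\cos(2\pi s/L)$, paid at step $T+1$. From that step on the state is frozen. The behavior policy takes action $1$ with probability $2Ld_m\le1/2$. Every nonzero transition probability is at least $q/2\ge p$.

**Coverage.** We claim that, for all signs, policies, steps and states,

$$\frac1{2L}\le d_t^\pi(y)\le\frac3{2L}.\tag{13}$$

Fix $t\le T+1$ and a state $y$. Let $u_h(s)$ be the probability of being at $y$ at step $t$, starting from $(h,s)$ and always taking action $0$. Apply Lemma 3.1 with horizon $t$ to two copies of this walk. Its marginals are uniform and the drift of $u$ vanishes before step $t$, so

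$$\sum_{h<t}\sum_s\mathsf D_{P_{h,(s,0)}}(u_{h+1})\le2L.$$

Each summand is at least $q|u_{h+1}(s+1)-u_{h+1}(s-1)|$. Telescoping $u_h(s_h)$ along $\pi$ gives

$$d_t^\pi(y)-\frac1L=\eta q\sum_{h<t}\sum_sd^\pi_h(s,1)\,\theta_{h,s}\big[u_{h+1}(s+1)-u_{h+1}(s-1)\big].$$

With $M=\max_{h,s}d_h^\pi(s)$, the right side has absolute value at most $2\eta LM\le M/3$. Hence $M\le3/(2L)$, and (13) follows. In particular, Assumption 2.1 holds and $d^\mu_h(s,1)\le3d_m$.

**Values.** Let $V^0$ and $v^0$ be the values of always taking action $0$. Put $\nabla_h(s)=V^0_{h+1}(s+1)-V^0_{h+1}(s-1)$. The same telescoping gives

$$v^\pi-v^0=\eta q\sum_{h\le T}\sum_sd_h^\pi(s,1)\,\theta_{h,s}\nabla_h(s).\tag{14}$$

The cosine is an eigenfunction of the walk, with eigenvalue $\lambda=1-4q\sin^2(\pi/L)\ge1/2$. Therefore

$$\nabla_h(s)=-\lambda^{T-h}\sin(2\pi s/L)\sin(2\pi/L).$$

We have $\lambda^T\ge e^{-8\pi^2qT/L^2}\ge e^{-8\pi^2}$, $\sin(2\pi/L)\ge4/L$ and $\sum_s|\sin(2\pi s/L)|\ge L/2$. Consequently,

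$$\Lambda:=\frac{\eta q}L\sum_{h\le T}\sum_s|\nabla_h(s)|\ge c\,\eta L.$$

The policy that takes action $1$ exactly when $\theta_{h,s}\nabla_h(s)>0$ shows, through (13) and (14), that

$$\mathbb Ev^\star\ge v^0+\Lambda/4.$$

**The learner.** The likelihood factorizes over $(h,s)$, so the signs remain independent given the data. Let $\bar\theta_{h,s}$ be their posterior means. Given the data and the learner's randomness, $d_h^{\widehat\pi}$ depends only on signs at earlier steps. By (13) and (14),

$$\mathbb Ev^{\widehat\pi}\le v^0+\tfrac32\Lambda\max_{h,s}\mathbb E|\bar\theta_{h,s}|.$$

The quantity $\mathbb E|\bar\theta_{h,s}|$ equals the total variation distance between the laws of the data given $\theta_{h,s}=1$ and given $\theta_{h,s}=-1$. With the other signs fixed, the KL divergence between these laws is at most

$$3nd_m\cdot2q\eta\log\frac{1+\eta}{1-\eta}\le18nd_mq\eta^2.$$

Pinsker's inequality and convexity give $\mathbb E|\bar\theta_{h,s}|\le3\eta\sqrt{nd_mq}\le1/12$. The suboptimality averaged over the signs is therefore at least

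$$\frac\Lambda8\ge c\,\eta L\ge c'\min\Big\{1,\sqrt{\frac T{nd_m}}\Big\}.\qquad∎$$

## D Proofs for Section 5

A *branching program* of width $w$ is a layered graph with at most $w$ vertices per layer, a start vertex, and a set of accepting vertices in the last layer. Each nonfinal vertex has outgoing edges labeled $0$ and $1$. The program follows the $h$th input bit at step $h$.

### D.1 Proof of Theorem 5.1, part 1

**Step 1: Markov chains.** Consider a chain with $w$ states, $H$ steps and a final accepting set. Let $u_h$ be its acceptance probabilities and $K_h$ its kernels. We claim that

$$\sum_h\mathbb E\,\mathsf D_{K_h(s_h,\cdot)}(u_{h+1})\le C_w(\log H)^{w-2}.\tag{15}$$

We use a randomization in the spirit of Steinberger (2013). Condition on the start state. At each vertex $(h,s)$, independently draw two successors $\phi_h^0(s),\phi_h^1(s)$ from $K_h(s,\cdot)$. This defines a branching program, with acceptance probabilities $u^\phi_h$ under uniform input.

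Swap labels where necessary so that each $1$-edge leads to the successor with the larger acceptance probability. This does not change the law of the path. Lemma E.3 then gives, for every $\phi$,

$$\sum_h\mathbb E\Big[\big|u^\phi_{h+1}(\phi^1_h(s_h))-u^\phi_{h+1}(\phi^0_h(s_h))\big|\ \Big|\ \phi\Big]\le C_w(\log H)^{w-2}.$$

Averaged over $\phi$, the path has the law of the original chain. Also, $u^\phi_{h+1}$ has mean $u_{h+1}$ and is independent of $(s_h,\phi_h^0,\phi_h^1)$. Jensen's inequality, applied first to $u^\phi_{h+1}$ and then to $\phi_h^0$, proves (15).

**Step 2: running rewards.** Fix a deterministic policy $\pi$ and write $r_h(s)=r_h(s,\pi_h(s))$. Let $\varphi_h(s)$ be the largest total mean reward collected on a feasible path before reaching $(h,s)$. Along any trajectory of $\pi$, the intervals $[\varphi_h(s_h),\varphi_h(s_h)+r_h(s_h))$ are disjoint subsets of $[0,1)$.

For $y\in[0,1)$, mark the vertices whose interval contains $y$. A trajectory meets at most one mark. If $u_h^y(s)$ is the probability of meeting a mark from $(h,s)$ onward, then $V_h^\pi=\int_0^1u_h^y\,dy$.

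Redirect every marked vertex to one new absorbing, accepting state. This does not change the expected total deviation of $u^y$, since the deviations at and after a mark are zero in both chains. By (15) with $w=S+1$ and convexity of $\mathsf D$,

$$\sum_{h,z}d_h^\pi(z)\,\mathsf D_{P_{h,z}}(V^\pi_{h+1})\le C_{S+1}(\log H)^{S-1}.\tag{16}$$

The same bound holds for all kernels with the same supports as $P$.

**Step 3: interpolation.** Let $\eta=\sqrt{3\iota/(pN)}$. We may assume $\eta\le1/2$. With probability at least $1-\delta$, all estimates are $\eta$-accurate.

Put $P^t=P+t(\widehat P-P)$ for $t\in[0,1]$, so that $|\widehat P-P|\le2\eta P^t$. The derivative of $v^\pi(P^t,r)$ in $t$ is $\sum_h\langle d_h^\pi,(\widehat P_h-P_h)V^\pi_{h+1}\rangle$, with occupancies and values computed under $P^t$. By Lemma E.1 and (16), its absolute value is at most $2\eta C_{S+1}(\log H)^{S-1}$.

Replacing $r$ by $\widehat r$ changes any value by at most $\eta$. These bounds hold for all deterministic policies at once, and the claim follows. ∎

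### D.2 Proof of Theorem 5.1, part 2

We use nested formulas of the kind introduced for approximate majority and the coin problem (Amano, 2009; Brody and Verbin, 2010). Constants in this proof may depend on $S$.

**The formula.** Let $\ell=S-1$ and let $k$ be large. Let $B_1$ be the AND of $k$ bits, and let $B_{j+1}$ be the NOR of $M_j$ copies of $B_j$ on disjoint bits. Write $x_j(q)$ for the acceptance probability of $B_j$ on Bernoulli$(q)$ bits, and $y_j=-\log x_j$. Choose

$$M_j=\lceil k/x_j(1/2)\rceil\quad(j\le\ell-2),\qquad M_{\ell-1}=\lceil1/x_{\ell-1}(1/2)\rceil.$$

Since $y_{j+1}=-M_j\log(1-x_j)$, we have $y_j(1/2)\asymp k$ for $j<\ell$, and $y_\ell(1/2)\asymp1$.

The formula $B_1$ has a program of width $2$, and each further level adds one absorbing state. So $B_\ell$ has a program of width $S$ and length $e^{O(k)}$. Choose $k\asymp\log H$ so that the length is at most $H-1$.

Let $\eta=k^{1-\ell}$ and $q\in[1/2,1/2+\eta]$. Whenever $x_j\le1/2$,

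$$\Big|\frac{d\log y_{j+1}}{dy_j}\Big|=\frac{x_j/(1-x_j)}{-\log(1-x_j)}\in[1,2].$$

We have $|y_1'|\asymp k$. Suppose $|y_j'|\asymp k^j$ for some $j<\ell$. Then $y_j$ varies by $O(1)$ on the interval, so $x_j\le1/2$ and $y_{j+1}$ varies by a bounded factor. Hence $|y'_{j+1}|\asymp y_{j+1}(1/2)\,k^j$. By induction, $|x_\ell'|\asymp k^{\ell-1}$.

Either $B_\ell$ or its negation is an increasing function of the bits. Its acceptance probability $\Phi$ satisfies

$$\Phi(1/2+\eta)-\Phi(1/2+\eta/2)\ge c_S.$$

**The MDP.** Run this increasing program, and pay reward $1$ on acceptance. Draw independent uniform signs $\theta_h$. Action $a\in\{\pm1\}$ at step $h$ feeds the program a Bernoulli$(1/2+\eta a\theta_h)$ bit. For large $k$, Assumption 2.4 holds with $p=1/4$, and $v^\star=\Phi(1/2+\eta)$.

The data at step $h$ are a function of $2SN$ such bits. By Pinsker's inequality, the posterior means satisfy $\mathbb E|\bar\theta_h|\le\eta\sqrt{12SN}$. This is at most $1/2$ if $N\le k^{2S-4}/(48S)$.

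Given the data and the past, the $h$th bit of a new episode is $1$ with probability at most $1/2+\eta|\bar\theta_h|$, whatever the policy. The variables $\bar\theta_h$ are independent. Monotone coupling therefore gives $\mathbb Ev^{\widehat\pi}\le\Phi(1/2+\eta/2)$. ∎

### D.3 Proof of Proposition 5.2

**Part 1.** This is a compounding-error construction, as in Rajaraman et al. (2020). There are two live states and an absorbing dead state. The initial state is a uniform live state. At each live $(h,s)$ with $h<H$, one uniformly chosen hidden action leads to a uniform live state. The other action leads to the dead state. Being alive at step $H$ earns $1$.

Let $\mu$ be a deterministic optimal policy, so $p=d_\star=1/2$ and $v^\star=1$. Each live state is unobserved with probability $2^{-n}$, and the observations are independent across steps. At an unobserved state the learner errs with probability $1/2$. Hence

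$$\mathbb Ev^{\widehat\pi}\le(1-2^{-n-1})^{H-1}\le1/e.$$

**Part 2.** Choose the largest $J=2^k$ with $J(k+1)\le H-1$, so that $J\asymp H/\log H$. The states are *hot*, *cold*, *won* and *lost*, and the last two are absorbing. There are $J$ blocks of $k+1$ steps, and the episode starts hot.

During the first $k$ steps of a block, a hot state turns cold with probability $1/2$, and a cold state stays cold. At the last step of the block, cold returns to hot. Hot instead faces a decision: a hidden correct action wins with probability $3/4$, the other action wins with probability $1/4$, and otherwise the episode is lost. The correct actions are independent and uniform. After the last block the state is frozen, and *won* earns $1$ at step $H$.

Let $\mu$ be uniform. The occupancies of hot and cold do not depend on the policy. Those of won and lost are at most $3/2$ times their values under $\mu$. Thus $C_\mu\le3$.

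Each decision is reached with probability at least $1/(eJ)$, and an episode meets at most one. If $n\le J/2$, at least $J/2$ decisions are unobserved. At each of these, the expected loss on arrival is $1/4$. The expected suboptimality is at least $1/(8e)$. ∎

### D.4 Proof of Proposition 5.3

The states are $0$ and $1$, and the episode starts at $0$. At each step $h<H$, action $0$ adds a hidden uniform bit $\theta_h$ to the state modulo $2$. Action $1$ moves to a uniform state. The reward at step $H$ equals the state. For uniform $\mu$, we have $p=1/2$ and $d_h^\mu\ge1/8$.

The policy that always takes action $0$ has value $\bigoplus_h\theta_h$. With probability $1-(1-2^{-n})^{H-1}\ge1-e^{-2}$, there is a step $h<H$ at which no episode takes action $0$. On that event the value is a fair bit given the data. Every estimator therefore has expected error at least $(1-e^{-2})/2>2/5$. ∎

## E Assisting lemmas

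**Lemma E.1.** Let $\nu,\nu'$ be distributions on a finite set.

1. If $|\nu'-\nu|\le\eta\nu$ entrywise, then $|\nu'f-\nu f|\le\eta\,\mathsf D_\nu(f)$ for every $f$.
2. If the nonzero entries of $\nu$ are at least $p$, then $|f-\nu f|\le\mathsf D_\nu(f)/(2p)$ on the support of $\nu$. The oscillation of $f$ on that support is at most $\mathsf D_\nu(f)/p$, and $\mathrm{Var}_\nu(f)\le\mathsf D_\nu(f)^2/(2p)$.

*Proof.* For the first claim, write $\nu'f-\nu f=(\nu'-\nu)(f-\nu f)$. For the second, the positive and negative parts of $f-\nu f$ each have mean $\mathsf D_\nu(f)/2$, which gives the pointwise bound. Finally, $\mathrm{Var}_\nu(f)\le\max|f-\nu f|\cdot\mathsf D_\nu(f)$, with the maximum taken over the support. ∎

**Lemma E.2.** Under Assumption 2.4, consider a pair with $j$ successors and let $\eta\le1$. Estimates from $N$ i.i.d. outcomes fail to be $\eta$-accurate with probability at most $2(j+1)e^{-\eta^2pN/3}$. Also, for $q\ge q_0$, a Binomial$(n,q)$ variable is below $nq_0/2$ with probability at most $e^{-nq_0/8}$.

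*Proof.* Apply the multiplicative Chernoff bound to each successor and Hoeffding's inequality to the reward. The last claim is the Chernoff lower tail. ∎

**Lemma E.3 (Steinke, Vadhan and Wan, 2014, Theorem 1.5).** For each $w\ge3$ there is a constant $C_w$ such that the following holds. If $B:\{0,1\}^H\to\{0,1\}$, with $H\ge2$, is computed by a branching program of width $w$, then for uniform $x$,

$$\sum_{h=1}^H\big|\mathbb E[B(x)\mid x_h=1]-\mathbb E[B(x)\mid x_h=0]\big|\le C_w(\log H)^{w-2}.$$

The left side is twice the sum of the absolute first-level Fourier coefficients of $B$, which is the form stated in that paper.
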